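# Arbitrary hyperbolic attractors in network spreading with steep opposing activity feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A spreading process can limit itself by suppressing the activity on which its transmission depends. In the mean-field spreading–activity model of Alexandersen and Bassett, such opposing feedback permits neither multistability nor oscillations when all nodes of a regular graph share one state. Here we show how far these conclusions fail without homogeneity. Under an explicit steepness condition, one fixed pair of opposing coupling functions reproduces every hyperbolic attractor, up to orbit equivalence, on some connected, undirected, unweighted graph. Let $R$ be the ratio of the transmission rate to the epidemic threshold. For the transmission function $(1+u)^2$ and the activity response $-x$, this universality holds exactly when $R>27$. For $R\le27$, no undirected network has even two endemic equilibria. For sufficiently steep sigmoidal couplings, universality holds for every $R>1$. With the quadratic coupling, the graph can also be taken regular, provided that $R$ is large enough for the given attractor. The graphs are specially constructed, and we do not bound their size.

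## 1 Introduction

The mean-field susceptible–infected–susceptible (SIS) model behaves in the same way on every connected network. Infection dies out below the epidemic threshold and approaches a single endemic state above it [1]. In neurodegenerative disease, however, transmission depends on a second process. Neuronal activity enhances the propagation of tau [2], while tau suppresses neuronal activity [3]. Together these effects form an opposing feedback loop, which one might expect to preserve the simple SIS picture.

Alexandersen and Bassett [4] confirmed this expectation for homogeneous dynamics on regular graphs. In that setting they excluded periodic orbits, and they proved a sign rule: monotone couplings of opposite sign give at most one endemic equilibrium. They noted that both conclusions might change on irregular or directed networks [4, Sec. 5.3].

We show that neither conclusion extends to undirected networks. When opposing feedback is steep enough, the choice of graph can produce any hyperbolic attractor. This includes any finite collection of coexisting stable equilibria, limit cycles and hyperbolic strange attractors. All nodes are identical, all edges have weight one, and the coupling functions are fixed in advance. For two classes of couplings, we find the exact multiple of the epidemic threshold at which this becomes possible. For a family of polynomial couplings and large transmission rates, the graph can even be regular.

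Realizing prescribed dynamics within a given class of equations is an established method [5, 6]. The difficulty here is that the weights are nonnegative and symmetric, and no node parameter can be tuned. We use the fact that opposing feedback gives nodes two roles. A weakly infected node transmits more when its infection rises, whereas a strongly infected node may transmit less. An undirected edge between such nodes therefore acts with opposite signs in its two directions.

This article is organized as follows. We first state the model and the results. We then reduce an arbitrary hyperbolic attractor to a system of cubic and linear units, and build those units from SIS nodes. Finally, we compute the exact thresholds and treat regular graphs. Three calculations are given in the appendices.

## 2 Universal dynamics on undirected networks

### 2.1 Infection and activity dynamics

We use the node-level mean-field system of [4], with its minimal activity model at each node:

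$$
\boxed{\begin{aligned}
\dot x_i&=\beta(1-x_i)\sum_jW_{ij}\Phi(y_j)x_j-\zeta x_i,\\
\dot y_i&=-y_i+H(x_i).
\end{aligned}}\tag{1}
$$

Here $x_i$ is the infection probability and $y_i$ is the deviation of activity from baseline. The rates $\beta,\zeta$ are positive. An *undirected network* is a symmetric, irreducible matrix $W\ge0$. A *simple graph* also has entries in $\{0,1\}$ and zero diagonal.

The couplings are $C^\infty$, with $H(0)=0$ and the normalization $\Phi(0)=1$. Writing $\rho$ for the spectral radius, the epidemic threshold is $\beta_c=\zeta/\rho(W)$. We set $R=\beta/\beta_c$.

Throughout, the feedback is *opposing*, meaning that $\phi=\Phi\circ H$ is positive and non-increasing on $[0,1)$. This covers the opposite-sign monotone couplings of [4].

In terms of the infection odds $s=x/(1-x)$, the stationary output of a node is

$$
G(s)=x\phi(x).
$$

Endemic equilibria are the positive solutions of $s=(\beta/\zeta)WG(s)$, with $G$ applied nodewise. The ratio $G(s)/s=(1-x)\phi(x)$ decreases strictly from $1$ to $0$. Where $G'\ne0$, we also use the Schwarzian derivative

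$$
\mathcal SG=\frac{G'''}{G'}-\frac32\Big(\frac{G''}{G'}\Big)^2=-\frac{2r''}{r},\qquad r=|G'|^{-1/2}.\tag{2}
$$

### 2.2 Hyperbolic attractors and their persistence

A *hyperbolic attractor* $\Lambda$ is a nonempty, compact, invariant, asymptotically stable set of a smooth flow, consisting of finitely many hyperbolic sinks and a uniformly hyperbolic set without equilibria. Either part may be empty. We do not require transitivity, so $\Lambda$ may consist of several coexisting attractors.

A system *realizes* $\Lambda$ if it has a hyperbolic attractor homeomorphic to $\Lambda$ by a map that takes oriented orbits to oriented orbits. For spreading systems, we also require $0<x_i<1$ on the attractor. Each $y_i$ is then an average of past values of $H(x_i)$, so $0<\Phi(y_i)\le1$ there.

Realization is unaffected by changes of coordinates and of the time unit. We use three further standard facts.

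**(P1) Perturbation.** If a vector field realizes $\Lambda$, so does every field that is sufficiently $C^1$-close to it near the attractor, and the new attractor is close to the old one. This is the structural stability of locally maximal hyperbolic sets [7], together with the persistence of trapping regions.

**(P2) Contracting directions.** A hyperbolic attractor within a locally invariant submanifold is a hyperbolic attractor of the whole system if the linearized flow over it contracts the normal bundle at a uniform exponential rate.

Indeed, the sum of the unstable and flow directions has bounded backward iterates, and the quotient by it is contracted. It therefore has a contracted invariant complement. Moreover, for a suitable $T$, the time-$T$ map sends a thin tube around a small trapping region into itself and halves the distance to the submanifold.

**(P3) Fast variables.** Let the fields $X_0,X_1$ and a submanifold $\mathcal M$ of zeros of $X_0$ depend smoothly on a parameter $\varepsilon$. At $\varepsilon=0$, suppose that $DX_0$ has $\operatorname{codim}\mathcal M$ eigenvalues with negative real part at each point of $\mathcal M$. The *reduced field* is the projection of $X_1$ onto $T\mathcal M$ along the range of $DX_0$, at $\varepsilon=0$. If it realizes $\Lambda$, then so does $X_0+\delta X_1$ for all small $|\varepsilon|$ and $\delta>0$, with a nearby attractor.

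This follows from Fenichel's theorem [8, Theorem 9.1]. Near any compact part of $\mathcal M$, the theorem gives a normally contracting, locally invariant manifold, on which the field divided by $\delta$ tends to the reduced field in $C^1$. One then applies (P1) and (P2). When the variables are already split into slow and fast ones, the reduced field is obtained by setting the fast variables to their stable equilibrium.

By embedding the phase space and using (P2), we may assume that $\Lambda$ belongs to a vector field $f$ on an open subset of $\mathbb R^n$.

### 2.3 Main results

We call the couplings *universal at $R$* if the following holds. For every $\zeta>0$ and every hyperbolic attractor $\Lambda$, there is a connected simple graph on which (1), with $\beta=R\beta_c$, realizes $\Lambda$.

**Theorem 1.** *Suppose that the feedback is opposing and that, at some $s_*>0$,*

$$
\boxed{(sG)'(s_*)<0,\qquad \mathcal SG(s_*)<0.}\tag{3}
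$$

*Then the couplings are universal at every $R>\max\{1,\,1/|G'(s_*)|\}$. If $\phi(1)>0$, such a point exists whenever $x^2\phi(x)/(1-x)$ has negative derivative somewhere in $(0,1)$.*

The bound on $R$ is optimal for two classes of couplings.

**Theorem 2.**

*(a) Let $\Phi(u)=(1+u)^m$ and $H(x)=-x$, with an integer $m\ge2$. The couplings are universal at $R$ if and only if*

$$
\boxed{R>R_m=\Big(\frac{m+1}{m-1}\Big)^{m+1}.}\tag{4}
$$

*For $R\le R_m$, every undirected network has at most one endemic equilibrium.*

*(b) For opposing feedback, suppose that $-G'$ attains a positive maximum $\Gamma$ at a point where $(sG)'<0$. The couplings are universal at every $R>\max\{1,1/\Gamma\}$. For $R<1/\Gamma$, every undirected network has at most one endemic equilibrium. If $G'\le-1$ somewhere, the hypothesis is automatic, and the couplings are universal at $R$ if and only if $R>1$.*

The case $m=2$, for which $R_2=27$, is the example in [4, Fig. 1(b)] with the sign of $H$ reversed.

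For a sigmoidal example, take $\Phi(u)=1+u$ and $H(x)=-0.9\,[\Sigma(x)-\Sigma(0)]$, where $\Sigma(x)=1/(1+e^{-50(x-1/4)})$. At $x=1/4$,

$$
G'=(1-x)^2(\phi+x\phi')\le\tfrac9{16}\big(1-\tfrac{45}{16}\big)<-1.
$$

These couplings therefore produce chaos arbitrarily close to the epidemic threshold, on suitable graphs.

**Theorem 3.** *Take the couplings of Theorem 2(a), any $\zeta>0$ and any hyperbolic attractor $\Lambda$. For every sufficiently large $R$, there is a connected regular simple graph on which (1), with $\beta=R\beta_c$, realizes $\Lambda$.*

On these regular graphs, the results of [4] still describe all homogeneous solutions. The new attractors consist of inhomogeneous states, apart from at most one sink.

## 3 Reduction to cubic and linear units

We first find a simple class of systems that realizes every hyperbolic attractor and has the symmetry imposed by undirected edges. Its members have the mixed-potential form of Brayton and Moser [9].

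**Proposition 4.** *Every hyperbolic attractor is realized by a finite system*

$$
\boxed{\begin{aligned}
\tau_k\dot z_k&=-\gamma_kz_k^3-(Sz+h+B^\top w)_k,\\
\dot w&=Bz-w,
\end{aligned}}\tag{5}
$$

*where $\tau_k,\gamma_k>0$, $h$ is a constant vector, $B$ is a real matrix and $S$ is a real symmetric matrix.*

The proof occupies the next three subsections.

### 3.1 A particle propelled by its own memory

We begin with the larger class

$$
g(q)\dot q=-\nabla V(q)-DZ(q)^\top w,\qquad \dot w=Z(q)-w,\tag{6}
$$

where $g$ is a Riemannian metric on an open subset of $\mathbb R^n$ and $Z$ takes values in $\mathbb C^n\cong\mathbb R^{2n}$. The variable $w$ is a fading trace of the path of $q$. We arrange for this trace to propel the particle, as in Lorenz-like models of walking droplets [10], and we use the metric to steer it along $f$.

On a small ball around each sink $q_0$ of $\Lambda$, take the Euclidean metric, $Z=0$ and $V=|q-q_0|^2$. This gives a sink of (6).

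The rest of $\Lambda$ has a neighborhood, disjoint from these balls, on which $f\ne0$. After rescaling time, we may assume $|f|\le1$ there. On this neighborhood set $V=0$ and

$$
Z_\alpha(q)=\delta e^{iq_\alpha/\delta},\qquad
g=\operatorname{diag}(d)+|f|^2\,\mathrm{Id}-ff^\top,\qquad d_\alpha=\frac1{1+f_\alpha^2}.
$$

The matrix $g$ is positive definite, and $(gf)_\alpha=d_\alpha f_\alpha$. Substitute $w_\alpha=Z_\alpha(q)(a_\alpha-ib_\alpha)$ with $a,b$ real. Then $DZ^\top w=-\delta b$. With $v=g(q)^{-1}b$, system (6) becomes exactly

$$
\dot q=\delta v,\qquad \dot a_\alpha=1-a_\alpha-v_\alpha b_\alpha,\qquad \dot b_\alpha=-b_\alpha+v_\alpha a_\alpha.\tag{7}
$$

For fixed $q$, the last two equations have the equilibrium $a_\alpha=d_\alpha$, $b_\alpha=d_\alpha f_\alpha$, at which $v=f(q)$. Appendix A shows that it is linearly stable. The reduced field is therefore $f$. By (P3), system (6) realizes $\Lambda$ for a small $\delta$, which we now fix.

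### 3.2 Removing the metric

We next use Nash's theorem that every smooth Riemannian manifold embeds isometrically in a Euclidean space [11]. Tao used it in a related way to embed flows in potential wells [12].

Restrict $q$ to a relatively compact neighborhood of its values on the attractor. Choose $c>0$ so small that $g-c^2DZ^\top DZ$ is positive definite there, and let $\iota$ be an isometric embedding for this metric. Then $E=(\iota,cZ)$ is an embedding with $DE^\top DE=g$, and $Z=BE$ for a constant matrix $B$.

Extend $V\circ E^{-1}$ smoothly off the image of $E$. Add to it the squared distance to that image, divided by $2\delta_1$, and call the result $U$. Consider

$$
\dot z=-\nabla U(z)-B^\top w,\qquad\dot w=Bz-w.\tag{8}
$$

As $\delta_1\to0$, the directions normal to the image are fast and stable. The reduced field is obtained by orthogonal projection. Writing $z=E(q)$ and multiplying by $DE^\top$ shows that it is (6). By (P3), system (8) realizes $\Lambda$ for a small $\delta_1$. A cutoff makes $U$ globally defined.

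### 3.3 Reduction to a quartic potential

It remains to produce the arbitrary potential $U$ from cubic units. Define

$$
\psi(t)=\min_{u\in\mathbb R}\big(\tfrac14u^4+\tfrac12u^2-tu\big).
$$

The minimizer solves $u^3+u=t$. Hence $\psi$ is smooth, and $\psi''=-1/(1+3u^2)$ tends to $0$ as $|t|\to\infty$. In particular, $\psi$ is not a polynomial.

We claim that the functions

$$
Q(z)+\sum_kc_k\psi(\ell_k(z)),\qquad c_k>0,\tag{9}
$$

with $Q$ a polynomial of degree at most two and $\ell_k$ affine, are dense in $C^2$ on compact sets. Let $\mathcal C$ be the closure of this convex cone, first in one variable.

Put $\Psi_T(t)=\int_{-T}^T\psi(t+t')\,dt'$, and let $Q_T$ be its quadratic Taylor polynomial at $0$. As $T\to\infty$, the third derivative $\psi''(t+T)-\psi''(t-T)$ tends to $0$ locally uniformly, so $\Psi_T-Q_T\to0$. For $0<\theta<T$, Riemann sums show that $\Psi_T-\Psi_\theta-Q_T\in\mathcal C$. Thus $-\Psi_\theta\in\mathcal C$. Dividing by $2\theta$ and letting $\theta\to0$ gives $-\psi\in\mathcal C$, so $\mathcal C$ is a linear space.

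The rest is the argument of Leshno et al. [13]. Differentiating $\psi(at+b)$ a total of $j$ times in $a$, at $a=0$, gives $t^j\psi^{(j)}(b)\in\mathcal C$. Hence $\mathcal C$ contains all polynomials. In several variables it therefore contains all real multiples of powers of linear forms. These span the polynomials, which proves the claim.

By (P1), we may now assume that $U-\frac14\sum_iz_i^4$ has the form (9). Introduce variables $u_k$ and the potential

$$
\widetilde U(z,u)=\tfrac14\sum_iz_i^4+Q(z)+\sum_kc_k\big(\tfrac14u_k^4+\tfrac12u_k^2-u_k\ell_k(z)\big).
$$

Replace $U$ by $\widetilde U$ in (8), and add the equation $\delta_2\dot u=-\nabla_u\widetilde U$. The fast variable $u$ relaxes to the nondegenerate minimizer, where $\nabla_z\widetilde U=\nabla U$. By (P3), the enlarged system realizes $\Lambda$ for a small $\delta_2$. In the variables $(z,u)$ and $w$ it has the form (5). This proves Proposition 4. ∎

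## 4 Realization by spreading networks

We now build system (5) from SIS nodes. Fix $\zeta>0$, an attractor $\Lambda$ and a point $s_*$ satisfying (3).

### 4.1 Classes of synchronized nodes

We first work with classes of nodes that share one state, and we temporarily allow constant inputs $c_a\ge0$:

$$
\begin{gathered}
\dot x_a=\zeta[(1-x_a)I_a-x_a],\qquad \dot y_a=-y_a+H(x_a),\\
I_a=c_a+\sum_bA_{ab}o_b,\qquad o_b=x_b\Phi(y_b).
\end{gathered}\tag{10}
$$

In terms of the odds, the first equation is $\dot s_a=\zeta(1+s_a)(I_a-s_a)$.

We call $A\ge0$ *balanced* if $M_aA_{ab}=M_bA_{ba}$ for some positive numbers $M_a$, which play the role of class sizes. We call $A$ *admissible* if it is a limit of balanced matrices. If $A$ and $A'$ are admissible, then so is

$$
\begin{pmatrix}A&A''\\0&A'\end{pmatrix}\qquad\text{for every }A''\ge0.\tag{11}
$$

It suffices to check this for balanced $A$ and $A'$. Multiply the sizes in the second block by a large factor, and define the lower left block by the balance condition. That block tends to zero as the factor grows.

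The following lemma, proved in Appendix C, converts classes into a graph.

**Lemma 5.** *Suppose that $A$ is admissible, $\rho(A)>0$, and (10) with $c=0$ realizes $\Lambda$. Then (1) realizes $\Lambda$ on a connected simple graph, with $R=\rho(A)$. If all row sums of $A$ are equal, the graph can be taken regular.*

### 4.2 A pair of classes as a cubic unit

Set

$$
G_*=G(s_*),\qquad A_*=-1/G'(s_*),\qquad c_*=s_*-A_*G_*.
$$

The first inequality in (3) gives $A_*>0$ and $c_*>0$. Consider two classes, labelled $\pm$, with inputs

$$
I_\pm=c_*+A_*o_\mp+\varepsilon^3j_\pm.\tag{12}
$$

When $j_\pm=0$, their symmetric equilibrium $s_\pm=s_*$ is at a pitchfork bifurcation. The second inequality in (3) makes the bifurcation supercritical. We use the scaling for weakly connected units near a bifurcation [14]. In this section and in Appendix B, $O(\varepsilon^j)$ denotes $\varepsilon^j$ times a smooth function of $\varepsilon$ and the rescaled variables.

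**Lemma 6.** *The pair has $\varepsilon$-dependent coordinates $(z,\omega)\in\mathbb R\times\mathbb R^3$ in which $s_\pm=s_*+O(\varepsilon)$, $o_\pm=G_*\mp\varepsilon z+O(\varepsilon^2)$, and*

$$
\dot\omega=L\omega+z^2\omega_0+O(\varepsilon),\qquad
\tau\dot z=\varepsilon^2\big[F(z,\omega)+j_+-j_-+O(\varepsilon)\big].
$$

*Here $\omega_0$ is a constant vector, all eigenvalues of $L$ have negative real part, $\tau>0$, and $F(z,-z^2L^{-1}\omega_0)=-\gamma z^3$ with $\gamma>0$.*

The calculation is given in Appendix B.

### 4.3 Weakly infected classes as linear units

Take a system (5) that realizes $\Lambda$, with $N_z$ cubic units. Replacing $z_k$ by $\lambda_kz_k$ and multiplying the $k$th equation by $\lambda_k$ preserves the form (5). It changes $(\tau_k,\gamma_k)$ to $(\lambda_k^2\tau_k,\lambda_k^4\gamma_k)$. We may therefore assume that $(\tau_k,\gamma_k)=M_k(\tau,\gamma)$ for some $M_k>0$.

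For each $z_k$, introduce a pair of classes $(k,\sigma)$, $\sigma=\pm1$, each of size $M_k$ and joined with weight $A_*$. For each $w_e$, introduce one class $e$ of size $\zeta/\eta^2$, where $\eta>0$. Fix $C$ larger than all $|S_{kl}|$ and $|B_{ek}|$. Add the weights

$$
\frac{\varepsilon^2}{M_k}\Big(C+\frac{\sigma\sigma'S_{kl}}4\Big)
$$

to the entries $A_{k\sigma,l\sigma'}$, and set

$$
\begin{gathered}
A_{k\sigma,e}=\frac{\varepsilon^2}{\eta M_k}\Big(C-\frac{\sigma B_{ek}}2\Big),\qquad
A_{e,k\sigma}=\frac{\eta\varepsilon^2}{\zeta}\Big(C-\frac{\sigma B_{ek}}2\Big),\\
A_{ee}=1-\frac{\varepsilon^2}\zeta,\qquad A_{ee'}=0\quad(e\ne e').
\end{gathered}
$$

For small $\varepsilon$, this matrix is nonnegative and balanced. It is similar to the symmetric matrix with entries $\sqrt{A_{ab}A_{ba}}$. Hence $\rho(A)$ does not depend on $\eta$, and

$$
\rho(A)\to\max\{1,A_*\}\qquad\text{as }\varepsilon\to0.\tag{13}
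$$

Put $c_e=0$ and $X_*=2N_zCG_*$. Choose $c_{k\sigma}$ so that $I_{k\sigma}=s_*-\sigma\varepsilon^3h_k/(2M_k)$ when all pair outputs equal $G_*$ and all $o_e$ equal $\eta X_*$. Then $c_{k\sigma}=c_*+O(\varepsilon^2)$ is positive and independent of $\eta$.

Now write

$$
x_e=\eta(X_*+\varepsilon w_e),\qquad y_e=\eta Y_e,
$$

and use the coordinates $(z_k,\omega_k)$ of Lemma 6 for each pair. Since $H(0)=0$, the equations extend smoothly to $\eta=0$. We compute them there, using $\Phi(0)=1$.

The output $o_{k\sigma}=G_*-\sigma\varepsilon z_k+O(\varepsilon^2)$ gives

$$
\sum_{k,\sigma}\Big(C-\frac{\sigma B_{ek}}2\Big)o_{k\sigma}=X_*+\varepsilon(Bz)_e+O(\varepsilon^2).
$$

The weakly infected classes therefore obey

$$
\dot w_e=\varepsilon^2\big[(Bz)_e-w_e+O(\varepsilon)\big],\qquad
\dot Y_e=-Y_e+H'(0)X_*+O(\varepsilon).
$$

The inputs to pair $k$ have the form (12), with

$$
M_kj_{k\sigma}=-\frac\sigma2(Sz+h+B^\top w)_k+C\sum_ew_e+O(\varepsilon).
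$$

The term containing $C$ cancels in $j_{k+}-j_{k-}$. The variables $\omega_k$ and $Y_e$ are fast and stable, and by Lemma 6 the reduced system is exactly (5).

By (P3) with $\delta=\varepsilon^2$, the system at $\eta=0$ realizes $\Lambda$ for every small $\varepsilon>0$. By (P1), so does the system with $\eta>0$ sufficiently small, depending on $\varepsilon$. All infection probabilities on the attractor lie in $(0,1)$.

### 4.4 Closing the system

Let $R>\max\{1,A_*\}$. By (13), we may choose $\varepsilon$ so that $\rho(A)<R$. We supply the constant inputs from one further class, with self-weight $R$.

Because $R>1$, there is a unique $s_0>0$ with $s_0=RG(s_0)$. It is a hyperbolic sink of the isolated class, as shown in [4, Sec. 3.2]: the Jacobian has trace $-\zeta s_0-1$ and determinant $\zeta(1+s_0)(1-RG'(s_0))>0$. Define

$$
A^+=\begin{pmatrix}A&c/G(s_0)\\0&R\end{pmatrix}.\tag{14}
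$$

This matrix is admissible by (11), and $\rho(A^+)=R$.

Consider (10) with matrix $A^+$ and no constant inputs. The set on which the new class sits at its sink is invariant and normally contracting. On this set, the other classes follow the system of Section 4.3. By (P2), the closed system realizes $\Lambda$. Lemma 5 now proves the first assertion of Theorem 1.

For the second assertion, suppose that $\phi(1)>0$. Then $sG=x^2\phi(x)/(1-x)$ has positive derivative for $x$ near $0$ and near $1$. A component $(s_1,s_2)$ of the set where $(sG)'<0$ thus has $0<s_1<s_2<\infty$. At its endpoints, with $G_i=G(s_i)$, the function $r$ of (2) satisfies $r(s_i)^2=s_i/G_i$.

If $\mathcal SG\ge0$ throughout this interval, then $r$ is concave and lies above its chord. Consequently,

$$
G_1-G_2=\int_{s_1}^{s_2}\frac{ds}{r^2}\le\frac{s_2-s_1}{r(s_1)r(s_2)}.
$$

This rearranges to

$$
\sqrt{G_1/G_2}-\sqrt{G_2/G_1}\le\sqrt{s_2/s_1}-\sqrt{s_1/s_2}.
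$$

It follows that $s_1G_1\le s_2G_2$, a contradiction. This completes the proof of Theorem 1. ∎

## 5 Exact thresholds for universality

Two sinks form a hyperbolic attractor, so universality fails whenever the endemic equilibrium is unique on all undirected networks. We show that this obstruction matches the construction above.

### 5.1 A uniqueness criterion

Let $A=\beta W/\zeta$ be symmetric, so that $\rho(A)=R$. For a positive diagonal matrix $D$ with $\rho(AD)\le1$, the symmetric matrix $D^{1/2}AD^{1/2}$ has norm at most one. Hence

$$
|v^\top Av|\le\sum_iv_i^2/D_i\qquad\text{for all }v.\tag{15}
$$

Suppose that $s\ne\tilde s$ are endemic equilibria, and put $v=G(s)-G(\tilde s)$. Then $s-\tilde s=Av$, so $v\ne0$. Where $v_i\neq0$, define the slope $k_i=v_i/(s_i-\tilde s_i)$.

**Lemma 7.** *There is no positive diagonal matrix $K$ with $\rho(AK)\le1$ and $-k_i<K_i$ for all $i$ with $v_i\ne0$.*

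*Proof.* Suppose that $K$ exists. Split $v=v_++v_-$ according to the sign of $k_i$. By the symmetry of $A$, the cross terms cancel in

$$
\sum_{v_i\ne0}\frac{v_i^2}{|k_i|}=(v_+-v_-)^\top Av=v_+^\top Av_+-v_-^\top Av_-.\tag{16}
$$

Let $D_s=\operatorname{diag}(G(s_i)/s_i)$. Since $AD_ss=s$, we have $\rho(AD_s)=1$. Since $G(s)/s$ is strictly decreasing, $k_i<G(s_i)/s_i$.

Apply (15) to $v_+$ with $D_s$, and to $v_-$ with $K$. The right side of (16) is then strictly smaller than the left side, a contradiction. ∎

### 5.2 Polynomial couplings

Let $\phi(x)=(1-x)^m$, and write $\widetilde G(x)=x(1-x)^m$. Then

$$
\widetilde G'(x)=(1-x)^{m-1}\big(1-(m+1)x\big).
$$

On $(0,1)$, this derivative has its unique minimum at $x_m=2/(m+1)$. The minimum is $-p^{m-1}$, where $p=(m-1)/(m+1)$. Note that $R_m=p^{-(m+1)}$.

**Above $R_m$.** The function $sG=x^2(1-x)^{m-1}$ has negative derivative for $x_m<x<1$. All roots of $\widetilde G'$ are real, so $(\widetilde G''/\widetilde G')'<0$ away from them, and hence $\mathcal S\widetilde G<0$. Since $x$ is a Möbius function of $s$, also $\mathcal SG<0$.

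Thus (3) holds at every point with $x>x_m$. As $x\downarrow x_m$, we have $|G'|=(1-x)^2|\widetilde G'|\to p^{m+1}$. Theorem 1 gives universality at every $R>R_m$.

**At or below $R_m$.** Suppose that there are two endemic equilibria, with infection vectors $x$ and $\tilde x$. The identity $x_i-\tilde x_i=(1-x_i)(1-\tilde x_i)(s_i-\tilde s_i)$ gives

$$
-k_i<K_i:=p^{m-1}(1-x_i)(1-\tilde x_i).
$$

Here $G(s)/s=(1-x)^{m+1}$. The matrix $p^{1-m}AK$ is therefore the entrywise geometric mean of $AD_s$, $AD_{\tilde s}$ and $A$, with weights $\frac1{m+1}$, $\frac1{m+1}$ and $\frac{m-1}{m+1}$.

By Kingman's inequality [15], the spectral radius of such a mean of nonnegative matrices is at most the corresponding mean of their spectral radii. Hence

$$
\rho(AK)\le p^{m-1}R^{\frac{m-1}{m+1}}=(R/R_m)^{\frac{m-1}{m+1}}.
$$

For $R\le R_m$ this contradicts Lemma 7, which proves Theorem 2(a). ∎

### 5.3 Steep couplings

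Under the hypothesis of Theorem 2(b), let $s_1$ be the largest maximizer of $-G'$. It exists because $G'\to0$ at infinity. At any maximizer, $(sG)'=s(G/s-\Gamma)$. Since $G/s$ decreases, $(sG)'(s_1)<0$. Since $G/s<1$, the hypothesis is automatic when $\Gamma\ge1$.

The function $r$ of (2) satisfies $r'(s_1)=0$, and $r>r(s_1)$ just to the right of $s_1$. Hence $r''>0$ at points arbitrarily close to $s_1$. These points satisfy (3), and Theorem 1 gives universality for $R>\max\{1,1/\Gamma\}$.

For $R<1/\Gamma$, Lemma 7 with $K_i=1/R$ gives uniqueness.

Finally, let $R\le1$, and let $\pi$ be a positive eigenvector of $W$. On a compact invariant set with $0<x_i<1$, we have $0<\Phi(y_i)\le1$. This gives $\pi^\top\dot x<\zeta(R-1)\pi^\top x\le0$, which is impossible at a minimum of $\pi^\top x$ on the set. No attractor is therefore realized for $R\le1$. This proves Theorem 2(b). ∎

## 6 Arbitrary attractors on regular graphs

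To make the graph regular, we give each class additional neighbors that are so heavily infected that they hardly transmit. Let $\Phi(u)=(1+u)^m$ and $H(x)=-x$, with $m\ge2$.

### 6.1 A stable and nearly silent class

The function $sG=x^2(1-x)^{m-1}$ is unimodal and vanishes at $x=0$ and $x=1$. For each small $x_1>0$, there is thus a unique $x_2$ near $1$ with $s_1G(s_1)=s_2G(s_2)$. Set

$$
R=\frac{s_1}{G(s_2)}=\frac{s_2}{G(s_1)}.
$$

Then $(s_1,s_2)$ is an equilibrium of two classes joined only to each other, with weight $R$. As $x_1\to0$, the number $R$ tends continuously to infinity, while

$$
RG(s_2)=s_1\to0.\tag{17}
$$

We claim that this equilibrium is a hyperbolic sink for large $R$. Consider a perturbation proportional to $e^{\lambda t}$, with $\operatorname{Re}\lambda\ge0$. Linearizing (10), the relative change in the output of class $i$ equals the relative change in its input multiplied by

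$$
t_i(\lambda)=\frac{1-x_i-mx_i/(1+\lambda)}{1+(1-x_i)\lambda/\zeta}.
$$

An eigenvalue in the closed right half-plane must satisfy $t_1t_2=1$. Such eigenvalues stay bounded as $R\to\infty$, because $|t_2|\le m+1$ and $t_1\to0$ uniformly as $|\lambda|\to\infty$. Any limit of them solves

$$
(1+\lambda)(1+\lambda/\zeta)+m=0.
$$

This quadratic has positive coefficients, so it has no root with $\operatorname{Re}\lambda\ge0$. The claim follows.

### 6.2 Equalizing the degrees

By Sections 4.4 and 5.2, we may fix an admissible matrix $A^+$ whose closed system realizes $\Lambda$. Let $R$ now be a new parameter, larger than all row sums of $A^+$. Adjoin the two classes of Section 6.1, and give each old class $a$ the weight

$$
R-\sum_bA^+_{ab}
$$

from the heavily infected class $2$. The enlarged matrix is admissible by (11), and all its row sums equal $R$.

When the two new classes are at their sink, the old classes receive additional constant inputs of at most $RG(s_2)$. By (17) and (P1), they still realize $\Lambda$ for all large $R$. By (P2), so does the enlarged system. Lemma 5 gives a regular graph and proves Theorem 3. ∎

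## 7 Discussion

We have shown that, for steep opposing feedback, the choice of an undirected graph can produce any hyperbolic attractor. Each ingredient is simple in isolation. The activity of a node relaxes linearly, the SIS process without feedback converges, and the homogeneous coupled system has a single endemic state above the threshold.

### 7.1 Other routes to complex dynamics

Local feedback does not always complicate network spreading. Ye et al. proved that decentralized control of recovery preserves a unique endemic equilibrium [16]. The closest comparison to our results is the adaptive SIS model of Achterberg, Sensi and Sottile [17]. Periodic orbits are excluded there for one community, but are found numerically for two communities with asymmetric responses. Li et al. recently proved that periodic solutions exist in a reaction–diffusion SIS model with spatially varying rates [18].

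The realization method was developed for parabolic equations by Poláčik, and by Dancer and Poláčik [5]. Vakulenko used it to show that Hopfield networks generate all structurally stable dynamics [6], with weights that may be signed and asymmetric. Nijholt et al. obtained chaos in diffusively coupled stable units by choosing the coupling between their components [19]. In the present model the coupling functions are prescribed, the weights are symmetric and equal to zero or one, and in Theorems 1 and 2 the value of $R$ is prescribed as well.

### 7.2 Implications for spreading–activity models

For opposing feedback, the center-manifold calculation of [4] gives a forward transition on each fixed graph. Theorem 2(b) shows that, when $G'\le-1$ somewhere, there is no interval $1<R<1+\varepsilon$ on which a single endemic branch describes the attractors of all graphs. Theorem 3 shows that regularity and undirected edges cannot replace homogeneity in the sign rule or in the exclusion of periodic orbits. Within this model, observing several persistent patterns of pathology therefore does not imply that the feedback is reinforcing.

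### 7.3 Limitations and outlook

Our results concern the mean-field equations, and we make no claim about the stochastic process. The construction uses several successive limits and gives no bound on the size of the graph, the time scale of the dynamics or the size of the basins. It does not suggest that these attractors are typical of brain networks.

Two questions remain open here. For $1<R\le R_m$, we prove uniqueness of the endemic equilibrium but do not exclude oscillations. On regular graphs, the required value of $R$ depends on the attractor, and we do not know whether one value suffices for all of them.

## Appendix A. Stability of the self-propelled state

Fix $q$, and linearize the last two equations of (7) at $a_\alpha=d_\alpha$, $b_\alpha=d_\alpha f_\alpha$. Suppose that $(\hat a,\hat b)$ is an eigenvector whose eigenvalue has $\operatorname{Re}\lambda\ge0$, and put $\hat v=g^{-1}\hat b$. Then

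$$
(1+\lambda)\hat a_\alpha+f_\alpha\hat b_\alpha=-d_\alpha f_\alpha\hat v_\alpha,\qquad
(1+\lambda)\hat b_\alpha-f_\alpha\hat a_\alpha=d_\alpha\hat v_\alpha.
$$

Eliminating $\hat a_\alpha$ gives

$$
\hat b_\alpha=d_\alpha t_\alpha\hat v_\alpha,\qquad
t_\alpha=\frac{1+\lambda-f_\alpha^2}{(1+\lambda+if_\alpha)(1+\lambda-if_\alpha)}.
$$

One factor of the denominator has modulus at least $|1+\lambda|$, and the other has modulus at least $1$. Since $|f_\alpha|\le1$, the numerator has modulus at most $|1+\lambda|$, with strict inequality if $f_\alpha\ne0$. Thus $|t_\alpha|\le1$, and $|t_\alpha|<1$ when $f_\alpha\ne0$.

Multiply $g\hat v=\hat b$ by $\hat v^*$ and take real parts:

$$
\sum_\alpha d_\alpha(1-\operatorname{Re}t_\alpha)|\hat v_\alpha|^2+\big(|f|^2|\hat v|^2-|f^\top\hat v|^2\big)=0.
$$

Both terms are nonnegative, so both vanish. The second forces $\hat v$ to be a multiple of $f$. The first forces $\hat v_\alpha=0$ wherever $f_\alpha\ne0$. Since $f\neq0$, we obtain $\hat v=0$, and then $\hat b=\hat a=0$. This is a contradiction. ∎

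## Appendix B. Pitchfork reduction for a pair of classes

We prove Lemma 6. Use the coordinates $(s,y)$ for each class, and write the deviations from the symmetric equilibrium as $\bar\xi\pm\hat\xi$.

### B.1 Linearization

Let $\nu=\zeta(1+s_*)$. Let $o_s,o_y$ be the partial derivatives of the output at the equilibrium, and let $H_s$ be the derivative of $H$ with respect to $s$. Then

$$
o_s+H_so_y=-\frac1{A_*},\qquad 0<A_*o_s=\frac{A_*G_*}{s_*(1+s_*)}<1,
$$

where the last inequality uses $c_*>0$. The linearizations for $\bar\xi$ and $\hat\xi$ are, respectively,

$$
L_\pm=\begin{pmatrix}\nu(-1\pm A_*o_s)&\pm\nu A_*o_y\\H_s&-1\end{pmatrix}.
$$

Both traces are negative, while $\det L_+=2\nu$ and $\det L_-=0$. Thus $L_+$ is stable. The matrix $L_-$ has the null vector $e_0=A_*(1,H_s)^\top$, and an eigenvector $e_1$ with eigenvalue $\operatorname{tr}L_-<0$.

Let $\ell$ be the left null vector of $L_-$ with $\ell^\top e_0=1$. Then $e_0\ell^\top=\mathrm{Id}-L_-/\operatorname{tr}L_-$. The upper left entry of this identity gives $A_*\ell_1=1/|\operatorname{tr}L_-|>0$.

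### B.2 Rescaled equations

Substitute

$$
\bar\xi=\varepsilon^2\bar\omega,\qquad \hat\xi=\varepsilon ze_0+\varepsilon^2\hat\omega e_1,\qquad\omega=(\bar\omega,\hat\omega).
$$

The stated expansions of $s_\pm$ and $o_\pm$ follow. When $j_\pm=0$, exchange symmetry makes the equation for $\bar\xi$ even in $\hat\xi$, and the equation for $\hat\xi$ odd in $\hat\xi$. Taylor expansion therefore gives

$$
\begin{aligned}
\dot{\bar\omega}&=L_+\bar\omega+z^2\bar\omega_0+O(\varepsilon),\\
\dot{\hat\omega}&=(\operatorname{tr}L_-)\hat\omega+O(\varepsilon),\\
\dot z&=\varepsilon^2\big[\alpha_0z^3+z\,\alpha_1^\top\bar\omega+\tfrac12\nu\ell_1(j_+-j_-)+O(\varepsilon)\big],
\end{aligned}
$$

with constant coefficients $\bar\omega_0,\alpha_0,\alpha_1$. This is the required form, with $\tau=2/(\nu\ell_1)>0$. At the fast equilibrium, $F$ equals $-\gamma z^3$ for some constant $\gamma$.

### B.3 Sign of the cubic coefficient

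Set $z=1$ and $j_\pm=\pm j/2$. For small $\varepsilon$, the implicit function theorem gives values of $\omega$ and of $j=\gamma+O(\varepsilon)$ at which the pair is in equilibrium.

With $T=c_*+A_*G$, this equilibrium satisfies $s_\pm=T(s_\mp)\pm\varepsilon^3j/2$. Write $s_\pm=s_*+\mu\pm d$, where $d=\varepsilon A_*+O(\varepsilon^2)$ and $\mu=O(\varepsilon^2)$. Since $T(s_*)=s_*$ and $T'(s_*)=-1$, the sum and difference of the two equations give

$$
\mu=\tfrac14T''d^2+O(\varepsilon^4),\qquad
\varepsilon^3j=2T''\mu d+\tfrac13T'''d^3+O(\varepsilon^4),
$$

with derivatives evaluated at $s_*$. Moreover, $\mathcal SG=\mathcal ST=-T'''-\frac32(T'')^2$ at $s_*$. Hence

$$
\boxed{\gamma=-\tfrac13A_*^3\,\mathcal SG(s_*)>0.}
$$

This proves Lemma 6. ∎

## Appendix C. From classes to simple graphs

We prove Lemma 5. The graph has an equitable partition, and the edges between classes are pseudorandom, which stabilizes synchrony within each class.

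### C.1 Construction of the graph

A balanced matrix is a symmetric matrix multiplied on the right by the diagonal matrix of class sizes. We can therefore approximate $A$ arbitrarily well by matrices

$$
A'_{ab}=\kappa\,\theta_{ab}M_b,
$$

where $\kappa>0$, the $M_b$ are positive integers, and $\theta$ is symmetric with positive rational entries.

If $A$ has equal row sums, those of $A'$ are nearly equal. We make them equal by increasing the diagonal entries of $\theta$ by rational amounts, which changes $A'$ only slightly. In either case, we then adjust $\kappa$ so that $\rho(A')=\rho(A)$. Rescaling $\theta$ and $\kappa$ inversely, we may assume that all $\theta_{ab}<1$. By (P1), we can fix such an $A'$ whose closed system realizes $\Lambda$.

Let $P$ be a large odd integer such that every $\theta_{ab}(P-1)/2$ is an integer. There are sets $T_{ab}=T_{ba}=-T_{ab}\subset\mathbb Z_P\setminus\{0\}$ with

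$$
|T_{ab}|=\theta_{ab}(P-1),\qquad
\max_{k\ne0}\Big|\sum_{u\in T_{ab}}e^{2\pi iku/P}\Big|=O\big(\sqrt{P\log P}\big).\tag{18}
$$

To obtain them, include each pair $\{u,-u\}$ independently with probability $\theta_{ab}$. The sum in (18) has mean $\theta_{ab}(P-1)$ for $k=0$, and mean $-\theta_{ab}$ otherwise. By Hoeffding's inequality and a union bound, with positive probability all these sums are within $O(\sqrt{P\log P})$ of their means. Adding or removing $O(\sqrt{P\log P})$ pairs then makes the size exact.

Class $a$ consists of the vertices $(a,i,u)$ with $1\le i\le M_a$ and $u\in\mathbb Z_P$. Join $(a,i,u)$ to $(b,j,v)$ when $u-v\in T_{ab}$. This defines a simple graph, in which each vertex of class $a$ has exactly $\theta_{ab}M_b(P-1)$ neighbors in class $b$. The graph is regular if $A'$ has equal row sums.

Set $\beta=\zeta\kappa/(P-1)$ and $\widehat A=\beta W/\zeta$. On vectors that are constant on classes, $\widehat A$ acts as $A'$. On their orthogonal complement, (18) shows that its norm is $O(\sqrt{\log P/P})$.

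For large $P$, the spectral radius of $\widehat A$ is therefore $\rho(A')$, so that $R=\rho(A)$. This eigenvalue is simple and has a positive eigenvector, so the graph is connected.

### C.2 Stability of synchrony

The states that are constant on classes form an invariant subspace, and within it (1) realizes $\Lambda$. Along the attractor, a perturbation $(\hat x,\hat y)$ obeys

$$
\begin{aligned}
\dot{\hat x}&=-\zeta(1+I)\hat x+\zeta(1-x)\widehat A\big(\Phi(y)\hat x+x\Phi'(y)\hat y\big),\\
\dot{\hat y}&=-\hat y+H'(x)\hat x.
\end{aligned}
$$

Here $I\ge0$ is the vector of inputs, and all factors other than $\widehat A$ act nodewise. These factors are constant on classes, so they preserve the orthogonal complement. They are also bounded independently of $P$.

Choose $C_1>0$ with $|H'|\le C_1$ on $[0,1]$. For perturbations in the complement, the Euclidean norms satisfy

$$
\frac{d}{dt}\|\hat x\|\le-\zeta\|\hat x\|+o(1)\big(\|\hat x\|+\|\hat y\|\big),\qquad
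\frac d{dt}\|\hat y\|\le-\|\hat y\|+C_1\|\hat x\|,
$$

where $o(1)\to0$ as $P\to\infty$. For large $P$, the quantity $\|\hat x\|+\zeta\|\hat y\|/(2C_1)$ therefore decays at a uniform exponential rate. By (P2), the full system realizes $\Lambda$. ∎
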